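\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\D{\mathcal{D}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\I{\mathcal{I}}
\def\E{\mathbb{E}}
\def\OPT{\mathrm{OPT}}
\def\OT{\mathrm{OT}}
\def\Loss{\mathrm{Loss}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Capacity of Optimal Transport-Based Graph Summarization with Globally Chosen Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph summarization by optimal transport fixes a distribution on the $n$ vertices and a cost on the edges. For each budget $k$, it then keeps the $k$ vertices to which the mass can be moved most cheaply. Neshatfar, Magner and Yasaei Sekeh showed that parameters computed from local statistics can discard all information about a class label, and they raised the possibility of using global statistics instead. We determine, up to logarithmic factors, what the best possible parameters achieve.
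For every data distribution, a single choice of parameters gives a summary of maximum mutual information at every budget up to order $\sqrt{n/\log n}$. For some data distributions, every choice retains an arbitrarily small fraction of the optimum at all but $O(\sqrt n\log^{3/2}n)$ budgets. Over compression ratios up to $\kappa\ge 7n^{-1/3}$, the worst-case loss of the best parameters, as a fraction of the label entropy, lies between $\kappa/11$ and $O(\kappa\log(2/\kappa))$.
The positive results follow from a theorem about $k$-medians: any $r$ vertex sets of distinct sizes and total size at most a constant times $n/\log(2r)$ are the unique optimal medians of one weighted metric on the $n$ vertices. This is tight up to the logarithm.
\end{abstract}

\section{Introduction}
Graph summarization replaces the graphs of a dataset by smaller ones on which a learning task can still be solved. In the supervised version formulated by Neshatfar, Magner and Yasaei Sekeh~\cite{NMY}, the graphs share a vertex set, and one seeks $k$ vertices whose induced attributed subgraph has maximum mutual information (MI) with the class label.

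The optimal transport (OT) approach of Garg and Jaakkola~\cite{GJ} has two parameters, a distribution $\rho_0$ on the vertices and a cost $c$ on the edges. It returns the support of the distribution closest to $\rho_0$ in Wasserstein distance among those supported on at most $k$ vertices. In~\cite{NMY} the parameters are functions of the data distribution, and the same parameters are used at every compression ratio. Theorem~2 of that paper shows that parameters obeying certain locality conditions can produce a useless summary when an informative one exists. The discussion after it considers more global parameters and names their computational cost as the obstacle.

We ask whether good parameters exist at all. For one budget they do, since $\rho_0$ can be placed on the best summary. But the best summaries of different sizes need not be nested, and a single pair $(\rho_0,c)$ has to store all of them. \emph{At how many compression ratios can one pair be right?}

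{\bf The goals of the present work:}
\begin{itemize}
\item \emph{Find the range of budgets in which OT can reproduce the MI-optimal summaries of every data distribution.} In this range, any failure is due to the choice of parameters.
\item \emph{Measure the information that is lost outside this range, however the parameters are chosen.} This loss belongs to the transport objective, and neither more data nor more computation can remove it.
\end{itemize}

{\bf Contributions:}
Our main results are stated in Section~\ref{sec:formulation}. Theorem~\ref{thm:count} shows that the number of budgets that one pair can always serve is $\sqrt n$, up to logarithmic factors. Theorem~\ref{thm:loss} shows that beyond this point the unavoidable loss is linear in the largest compression ratio, again up to logarithmic factors. For constant ratios, the bounds do not depend on $n$.

Section~\ref{sec:promise} proves the positive halves. The OT objective is a weighted $k$-median objective, and we show how to prescribe its optima for many values of $k$ at once (Theorem~\ref{thm:select}). Section~\ref{sec:limits} proves the negative halves, with no hypothesis on the parameters. It also gives a stochastic block model for which no parameters are optimal at four given ratios (Corollary~\ref{cor:sbm}). Its edges are independent given the label, as in the counterexample of~\cite{NMY}.

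The closest earlier results that we know concern a single number of medians. Slater~\cite{Slater} realized every graph as the median of a larger graph, and Balakrishnan et al.~\cite{Bala} prescribed the antimedian as well. The inverse median problem~\cite{BPZ} adjusts weights to make one given set optimal. Work on incremental medians~\cite{MP,CKNY} treats all $k$ together, but it starts from a metric and seeks nested approximate solutions. We know of no earlier bounds on how many exact optima can be prescribed.

Our construction is related to covering the non-edges of a hypergraph by independent sets. This was studied for graphs by Lov\'asz~\cite{Lovasz} and, with random independent sets, by Alon~\cite{Alon}, and for hypergraphs by R\"odl and Sales~\cite{RS}. Lemma~\ref{lem:separate} gives such a cover of size $O(kr\log(2r))$ for every $k$-uniform hypergraph with $r$ edges, with an absolute implied constant. Our negative results borrow Cover's function-counting method~\cite{Cover} and a standard secret sharing construction~\cite{ISN,FHKP}.

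\section{Limitations of our approach}
Our results concern what the OT objective can express. The construction takes the optimal summaries as input and uses exponentially small differences between costs, so it is not a practical summarization method. We study exact minimizers of the objective as stated in~\cite{NMY}, without the quadratic regularizer and rounding of~\cite{GJ}. Apart from the block model, our hard distributions have parity-based features. The logarithmic gaps between our upper and lower bounds remain open.

\section{Problem formulation}
\label{sec:formulation}
Let $V=[n]$ with $n\ge2$. A \emph{data distribution} $\D$ is the law of a triple $(G,X,C)$, consisting of a graph on $V$, vertex features, and a label with finitely many values and entropy $H(C)>0$. Put
\[
\I(T)=I((G[T],X[T]);C),\qquad \OPT(k)=\max_{|T|\le k}\I(T).
\]
The function $\I$ is monotone and at most $H(C)$. In particular, $\OPT(k)$ is attained by a set of size exactly $k$.

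\begin{definition}[Parameter pairs and summaries]
A \emph{pair} $P=(\rho_0,c)$ consists of a probability distribution on $V$ and nonnegative costs on the edges of $K_n$. Let $W(\rho_0,\rho_1)$ be the minimum cost of a flow from $\rho_0$ to $\rho_1$. A \emph{$k$-summary} is the support of a minimizer of $W(\rho_0,\rho_1)$ among distributions $\rho_1$ with at most $k$ support points. We write $\OT_P(k)$ for the least value of $\I$ on a $k$-summary.
\end{definition}

Ties have to be counted against the pair, since with $c=0$ every nonempty set of size at most $k$ is a $k$-summary. The equality $\OT_P(k)=\OPT(k)$ is much weaker than the information monotonicity of~\cite{NMY} for flows on $K_n$. That property compares any two flows, whereas ours concerns only the cheapest ones.

\begin{definition}[Loss of the best parameters]
For $1/n\le\kappa\le1$, let
\[
\Loss_n(\kappa)=\sup_{\D}\ \inf_{P}\ \max_{1\le k\le\kappa n}\ \frac{\OPT(k)-\OT_P(k)}{H(C)}.
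\]
\end{definition}

The pair may depend on $\D$ in any way. Throughout, logarithms are natural, and $\alpha$ and $\beta$ denote sufficiently small and sufficiently large positive absolute constants, which may differ between statements.

\begin{theorem}[Number of budgets served by one pair]
\label{thm:count}\leavevmode
\begin{itemize}
\item[(a)] For every data distribution, some pair $P$ has $\OT_P(k)=\OPT(k)$ for all $k\le\alpha\sqrt{n/\log n}$.
\item[(b)] For every $\varepsilon\in(0,1)$ there is a data distribution, with a binary label and $\OPT(1)>0$, for which every pair $P$ has $\OT_P(k)\le\varepsilon\,\OPT(k)$ for all but at most $\beta\sqrt n\log^{3/2}n$ values $k\in[n]$.
\end{itemize}
\end{theorem}

\begin{theorem}[Loss as a function of the compression ratio]
\label{thm:loss}\leavevmode
\begin{itemize}
\item[(a)] $\Loss_n(\kappa)\le\beta\kappa\log(2/\kappa)$ for all $\kappa$.
\item[(b)] $\Loss_n(\kappa)\ge\kappa/11$ if $\kappa\ge7n^{-1/3}$.
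\item[(c)] $\Loss_n(\kappa)\ge\alpha\kappa/\log^3n$ if $\kappa\ge\beta n^{-1/2}\log^{3/2}n$.
\end{itemize}
\end{theorem}

Some condition on $\kappa$ is needed in the lower bounds, because Theorem~\ref{thm:count}(a) gives $\Loss_n(\kappa)=0$ for $\kappa\le\alpha/\sqrt{n\log n}$.

\section{Graph summarization via OT with global parameters}
\label{sec:promise}
We first restate the OT objective as a function of vertex sets, and then construct pairs with prescribed optima.

\subsection{Preliminaries: OT and $k$-medians}
Let $d$ be the shortest-path distance defined by $c$. For nonempty $T\subseteq V$, put
\[
\Phi(T)=\sum_{v\in V}\rho_0(v)\,d(v,T),\qquad d(v,T)=\min_{u\in T}d(v,u).
\]

\begin{definition}[Selection]
A pair \emph{selects} a nonempty set $S$ if $\Phi(S)<\Phi(T)$ for every nonempty $T\ne S$ with $|T|\le|S|$.
\end{definition}

The next lemma is the classical equivalence between Wasserstein approximation and quantization~\cite{GL}.

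\begin{lemma}
\label{lem:median}
Let $|S|=k$. If a pair selects $S$, then $S$ is its only $k$-summary. Otherwise, some $k$-summary does not contain $S$.
\end{lemma}
{\it Proof:}
The minimum of $W(\rho_0,\rho_1)$ over $\rho_1$ supported inside $T$ is $\Phi(T)$. Indeed, the mass at $v$ must travel at least $d(v,T)$, and it can be sent to a nearest vertex of $T$. Hence every $k$-summary minimizes $\Phi$ among sets of size at most $k$, and every such minimizer contains a $k$-summary. Both claims follow.
\qed

\subsection{Our method: prescribing the optimal summaries}

\begin{theorem}[Prescribed $k$-medians]
\label{thm:select}
Let $S_1,\dots,S_r\subseteq V$ have sizes $1\le k_1<\dots<k_r$, and suppose that
\[
n\ \ge\ \beta\log(2r)\sum_{j=1}^rk_j.
\]
Then one pair, with costs in $[1,2]$ and with $\rho_0$ of full support, selects every $S_j$. Moreover, whenever $S_j\subset S_{j+1}$, this pair selects a superset of $S_j$ of each size between $k_j$ and $k_{j+1}$.
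\end{theorem}

The idea is to use the vertices outside the target sets as constraints. The balls around such a vertex form a chain under inclusion, and the vertex charges a summary for each ball that the summary misses.

\begin{lemma}[From chains to parameters]
\label{lem:chains}
Let $\K\subseteq[n]$, let $A_k$ be a set of size $k$ for each $k\in\K$, and let $U=\bigcup_kA_k$. Let $\B$ be a union of at most $n-|U|$ chains of subsets of $U$. Suppose that for every $k\in\K$ and every $k$-subset $T\ne A_k$ of $U$, some $B\in\B$ misses $T$ and meets $A_l$ for all $l\in\K$ with $l\ge k$. Then a pair with costs in $[1,2]$ and full support selects every $A_k$.
\end{lemma}
{\it Proof:}
The \emph{rank} of $B$ is the least $k\in\K$ such that $B$ meets all $A_l$ with $l\ge k$. Discard the sets without a rank, and give a set of rank $k$ the weight $\lambda(B)=(2n^2)^{-k}$. Assign the chains to distinct vertices outside $U$, and write $\B_v$ for the possibly empty chain of $v$. Each chain has at most $n$ members. Define
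\[
c(v,u)=1+\sum_{B\in\B_v:\,u\notin B}\lambda(B)\qquad(v\notin U,\ u\in U),
\]
and give all other edges cost $1$. All costs lie in $[1,2]$, so $d=c$ on distinct vertices. Put mass $1$ on each vertex of $U$ and mass $1/(2n)$ on each other vertex; normalizing does not affect selection. Since each $\B_v$ is a chain, a $k$-subset $T$ of $U$ has
\[
\Phi(T)=|U|-k+\frac1{2n}\sum_{v\notin U}\Big(1+\sum_{B\in\B_v:\,B\cap T=\emptyset}\lambda(B)\Big)<|U|-k+1.
\]
Any other set of size at most $k$ omits at least $|U|-k+1$ vertices of $U$, and so costs more.

The set $A_k$ misses only sets of rank greater than $k$. Their total weight over all chains is at most $n^2(2n^2)^{-k-1}<(2n^2)^{-k}$. Every other $k$-subset of $U$ misses a set of weight at least $(2n^2)^{-k}$.
\qed

\medskip
It remains to find few chains. For the next definition and two lemmas, let $S_1,\dots,S_r$ have sizes $1\le k_1\le\dots\le k_r$, and let $U$ be their union.

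\begin{definition}[Random clauses]
For each $j\in[r]$ and $u\in S_j$, draw $m$ uniformly random orders $\pi$ of $U\setminus S_j$, all independently. For $i\le j$, the associated \emph{clause of level $i$} is
\[
B_i(j,u,\pi)=\{u\}\cup\{\min\nolimits_\pi(S_l\setminus S_j):\ l\ge i,\ u\notin S_l\}.
\]
It is undefined if one of these sets $S_l\setminus S_j$ is empty. We call $u$ the \emph{owner} of the clause, and $\min_\pi(S_l\setminus S_j)$ its \emph{pick} from $S_l$.
\end{definition}

A clause of level $i$ has at most $r$ elements and meets each of $S_i,\dots,S_r$. For fixed $(j,u,\pi)$, the clauses of different levels form a chain, so there are $m\sum_jk_j$ chains.

Fix a level $i$. Call $T\subseteq U$ a \emph{competitor} if $|T|\le k_i$ and $T$ contains none of $S_i,\dots,S_r$. For any set $T$, let $q_{j,u}(T)$ be the probability that $B_i(j,u,\pi)$ is defined and misses $T$.

We first show that a competitor misses many clauses on average. Give the vertices of $U$ independent exponential clocks of rate $1$, and let $\xi(Y)$ be the earliest clock in $Y$, with $\xi(\emptyset)=\infty$. Call $j\ge i$ \emph{last} if $\xi(S_j\setminus T)=\max_{l\ge i}\xi(S_l\setminus T)$. At least one index is always last.

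\begin{lemma}
\label{lem:clocks}
For every competitor $T$ and every $j\ge i$,
\[
\sum_{u\in S_j\setminus T}q_{j,u}(T)\ \ge\ |S_j\setminus T|\cdot\Pr[j\text{ is last}].
\]
\end{lemma}
{\it Proof:}
For $u\in S_j\setminus T$, let $\tau_u$ be the maximum of $\xi(S_l\setminus(S_j\cup T))$ over $l\ge i$ with $u\notin S_l$, or $0$ if there is no such $l$.

Suppose that $j$ is last and that $u$ has the earliest clock in $S_j\setminus T$. Almost surely, each $S_l\setminus T$ with $l\ge i$ and $u\notin S_l$ then contains a vertex strictly earlier than $u$, and this vertex lies outside $S_j$. Thus $\tau_u<\xi(S_j\setminus T)$. The earliest vertex of $S_j\setminus T$ is uniformly distributed and independent of $(\tau_u,\xi(S_j\setminus T))$. Therefore
\[
\Pr[j\text{ is last}]\le\frac1{|S_j\setminus T|}\sum_{u\in S_j\setminus T}\Pr[\tau_u<\xi(S_j\setminus T)].
\]
Since $|T|\le|S_j|$, we have $|T\setminus S_j|\le|S_j\setminus T|$. The clocks in both sets are independent of $\tau_u$, so
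\[
\Pr[\tau_u<\xi(S_j\setminus T)]\le\Pr[\tau_u<\xi(T\setminus S_j)].
\]
Let $\pi$ order $U\setminus S_j$ by the clocks. When $\tau_u<\xi(T\setminus S_j)$, every pick of $B_i(j,u,\pi)$ exists and lies outside $T$. The last probability is therefore at most $q_{j,u}(T)$.
\qed

\medskip
A direct union bound over competitors would now work with $m=O(\log(r|U|))$. The next lemma removes the dependence on $|U|$, which is what makes Theorem~\ref{thm:loss}(a) independent of $n$.

\begin{lemma}[Separation]
\label{lem:separate}
For some $m=O(\log(2r))$, the following holds with positive probability: at every level $i$, every competitor misses a clause of level $i$.
\end{lemma}
{\it Proof:}
If $r=1$, the clauses are the singletons in $S_1$ and the claim is clear. Let $r\ge2$, let $m\ge16$ be even, and put $R=(mr)^{10}$.

Fix a level $i$, an index $h\ge i$ and an integer $t\ge1$, and write $S=S_h$. All indices below are at least $i$, and all clauses have level $i$. We consider the competitors with
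\[
t=|S\setminus T|=\min_l|S_l\setminus T|,
\]
and assume that there is one. Put $\delta_l=|S_l\setminus S|$. From $|T|\le|S|\le|T|+t\le|S_l|+t$ we get
\begin{equation}
\label{eq:sizes}
|T\setminus S|\le t,\qquad|S\setminus S_l|\le\delta_l+t.
\end{equation}
Call $l$ \emph{near} if $\delta_l\le5rt$ and \emph{far} if $\delta_l>Rt$. Let $g\ge1$ be the number of near indices, and put
\[
Z=\bigcup_{l\text{ not far}}(S_l\,\triangle\,S),\qquad\text{so that }|Z|\le3rRt.
\]
These objects depend only on $(i,h,t)$. If $j$ is near, then $S_j\setminus Z=S\setminus Z$. In a clause for $(j,u)$ with $j$ near, every pick outside $Z$ comes from a far set and lies outside $S$. The pick from a far set $S_l$ equals any given vertex with probability at most $1/(\delta_l-\delta_j)\le2/\delta_l$.

If $l$ is not near, then $|S_l\setminus T|\ge4rt$. It can be last only if the earliest vertex of $(S\cup S_l)\setminus T$ lies in $S\setminus T$, which has probability at most $1/(4r)$. So some near index is last with probability at least $3/4$, and Lemma~\ref{lem:clocks} gives
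\begin{equation}
\label{eq:near}
\sum_{j\text{ near}}\ \sum_{u\in S_j\setminus T}q_{j,u}(T)\ge\frac{3t}4.
\end{equation}
We distinguish two cases according to the size of $A(T)=S\setminus(Z\cup T)$.

\medskip\noindent
{\bf Case 1: $g|A(T)|\le t/4$.}
Here we take a union bound over the trace $T_0=T\cap Z$ alone. By \eqref{eq:sizes}, it differs from $S\cap Z$ in at most $2t$ vertices. There are thus at most $(3erRt/(2t))^{2t}\le(5rR)^{2t}$ possible traces. Fix one.

The terms of \eqref{eq:near} with $u\notin Z$ contribute at most $g|A(T)|\le t/4$. The other terms are indexed by the $(j,u)$ with $j$ near and $u\in(S_j\cap Z)\setminus T_0$. There are at most $6r^2t$ of these, and their values $q_{j,u}(T_0)\ge q_{j,u}(T)$ sum to at least $t/2$.

Reveal the $m$ clauses of each such $(j,u)$ one at a time. \emph{Keep} a clause if it is defined, misses $T_0$, and shares no vertex outside $Z$ with a clause kept earlier. While at most $t$ clauses have been kept, they contain at most $rt$ vertices, so the next clause is kept with conditional probability at least
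\[
q_{j,u}(T_0)-r\cdot rt\cdot\frac2{Rt}=q_{j,u}(T_0)-\frac{2r^2}R.
\]
The positive parts of these bounds sum to at least $m(t/2-12r^4t/R)\ge mt/4$. By comparison with independent Bernoulli variables and Chernoff's bound, at least $t+1$ clauses are kept, except with probability at most $e^{-mt/32}$.

A competitor with trace $T_0$ can meet a kept clause only in a vertex of $T\setminus(S\cup Z)$. There are at most $t$ such vertices, and each lies in at most one kept clause. So if $t+1$ clauses are kept, the competitor misses one. The probability that some competitor in Case~1 meets every clause is therefore at most
\begin{equation}
\label{eq:case1}
\big((5rR)^2e^{-m/32}\big)^t.
\end{equation}

\noindent
{\bf Case 2: $g|A(T)|>t/4$.}
Here we show that the clauses owned by $A(T)$ overlap too little to be met by $t$ vertices. Put $a=\lfloor t/(4g)\rfloor+1$. Then $a\le|A(T)|$, $t<4ga$ and $ga\le2rt$.

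For $u\in S\setminus Z$, every $l$ with $u\notin S_l$ is far. Hence the $gm$ clauses for $(j,u)$ with $j$ near are all defined. We call them the clauses of $u$. Each has a given vertex among its picks with probability at most
\[
x(u)=\sum_{l:\,u\notin S_l}\frac2{\delta_l}.
\]
We have $x(u)\le2r/(Rt)$, and \eqref{eq:sizes} gives $\sum_{u\in S\setminus Z}x(u)\le4r$.

Fix an order of $S\setminus Z$ along which $x$ is nonincreasing. Given $A\subseteq S\setminus Z$ with $|A|\le a$, reveal the clauses of its vertices in this order, using a fixed order for the clauses of each vertex. Call a clause \emph{stale} if one of its picks lies in $S$ or in an earlier clause. A pick in $S$ must lie in $S\setminus S_j$, which has at most $6rt$ vertices. The earlier clauses contain at most $agmr\le2mr^2t$ vertices. So a clause of $u$ is stale with conditional probability at most $p(u):=3mr^2t\,x(u)$, where
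\[
p(u)\le p_0:=6mr^3/R,\qquad\sum_{u\in S\setminus Z}p(u)\le12mr^3t.
\]

Suppose that a competitor $T$ in Case~2 meets every clause, and take $A\subseteq A(T)$ of size $a$. The clauses that are not stale must be met by distinct vertices of $T\setminus S$, so there are fewer than $4ga$ of them. For $0\le b\le a$, let $\sigma_b$ be the number of stale clauses of the first $b$ vertices of $A$, minus $bgm/2$. Then
\[
\sigma_a>ag(m/2-4)\ge agm/4,\qquad\sigma_b\le bgm/2.
\]
Choose $b$ maximizing $\sigma_b$, and let $A'$ consist of the first $b$ vertices of $A$. The two inequalities give $b>a/2>t/(8g)$. By maximality, for each $s\le b$ the last $s$ vertices of $A'$ own at least $sgm/2$ stale clauses. Working backwards, we can therefore assign to each $u\in A'$ a set of $gm/2$ stale clauses owned by $u$ or by later vertices of $A'$, with these sets disjoint.

Staleness of these clauses depends on $A'$ and not on the rest of $A$. For a fixed $A'$ there are at most $2^{bgm}$ choices for the set of all assigned clauses. Since $p$ is nonincreasing along the order, any one choice is entirely stale with probability at most $\prod_{u\in A'}p(u)^{gm/2}$. Summing over all $A'$ of size $b$ gives at most
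\[
2^{bgm}\,p_0^{\,b(gm/2-1)}\,\frac{(12mr^3t)^b}{b!}
\le\big(2^{gm}p_0^{\,gm/2-1}\cdot96e\,mr^4\big)^b
\le\big(2p_0^{1/4}\big)^{gmb}\le e^{-gmb}.
\]
The first step uses $t/b<8r$. The second uses $96e\,mr^4p_0\le1$ and $gm\ge8$, and the third uses $p_0\le(2e)^{-4}$. Summing over $b>t/(8g)$, the probability that some competitor in Case~2 meets every clause is at most $2e^{-mt/8}$.

\medskip
Adding \eqref{eq:case1} and summing over $(i,h,t)$, the total failure probability is at most
\[
r^2\sum_{t\ge1}\Big[\big(25m^{20}r^{22}e^{-m/32}\big)^t+2e^{-mt/8}\Big].
\]
This is less than $1$ once $m$ exceeds a large enough constant multiple of $\log(2r)$.
\qed

\medskip\noindent
{\it Proof of Theorem~\ref{thm:select}:}
Fix clauses as in Lemma~\ref{lem:separate}. They form $m\sum_jk_j\le n-|U|$ chains. Whenever $S_j\subset S_{j+1}$, add nested targets of all intermediate sizes between these two sets. We check the hypothesis of Lemma~\ref{lem:chains} for the enlarged list of targets.

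For an original target $S_i$, every other $k_i$-subset of $U$ is a competitor at level $i$, and Lemma~\ref{lem:separate} applies directly.

Now let $S'$ be a target added between $S_j$ and $S_{j+1}$, and let $T\ne S'$ be a subset of $U$ of the same size. Put $Y=S_{j+1}\setminus S'$. The set $T\cup Y$ has at most $k_{j+1}$ elements and differs from $S_{j+1}$, so it is a competitor at level $j+1$. Some clause $B$ therefore misses $T\cup Y$ and meets $S_{j+1},\dots,S_r$. Since $B$ misses $Y$, it meets $S'$. Every larger target contains $S'$ or one of $S_{j+1},\dots,S_r$, so $B$ meets it too.
\qed

\medskip\noindent
{\it Proof of Theorems~\ref{thm:count}(a) and~\ref{thm:loss}(a):}
For the first, let $K=\lfloor\alpha\sqrt{n/\log n}\rfloor$ and choose an MI-optimal set of each size $1,\dots,K$. Their total size is at most $K^2$, so Theorem~\ref{thm:select} applies when $\alpha$ is small. Lemma~\ref{lem:median} finishes the proof.

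For the second, let $q=\lfloor\alpha/(\kappa\log(2/\kappa))\rfloor$. We may assume $q\ge1$, since the loss is at most $1$. Divide $[0,H(C)]$ into $q$ intervals of equal length. As $\OPT$ is nondecreasing, this divides the budgets $k\le\kappa n$ into at most $q$ runs, on each of which $\OPT$ varies by at most $H(C)/q$. For a run $\{a,\dots,b\}$, choose an MI-optimal set of size $a$ and, if $b>a$, a superset of size $b$.

We have at most $2q$ sets, of distinct sizes and total size at most $2q\kappa n$. For small $\alpha$ we have $\log(4q)\cdot2q\kappa n\le2\alpha n$, so Theorem~\ref{thm:select} applies. For each $k$ in a run $\{a,\dots,b\}$, the $k$-summary contains the optimal set of size $a$. Hence $\OT_P(k)\ge\OPT(a)\ge\OPT(k)-H(C)/q$.
\qed

\section{Limitations of the OT approach for arbitrary parameters}
\label{sec:limits}
We give two families of sets that no pair can select. The first is explicit and loses no logarithmic factor. The second is random and reaches budgets near $\sqrt n$. We then turn both into data distributions. We write $T+w$ and $T-w$ for adding and removing one vertex.

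\subsection{Complements of disjoint blocks}

\begin{theorem}[Block obstruction]
\label{thm:blocks}
Let $U\subseteq V$ be the disjoint union of nonempty blocks $A_1,\dots,A_r$, where $r\ge3$. If one pair selects all the sets $S_j=U\setminus A_j$, then
\[
n\ \ge\ \sum_{l<j}\min(|A_l|,|A_j|).
\]
\end{theorem}
{\it Proof:}
For $w\in U$ put $\gamma(w)=\Phi(U-w)-\Phi(U)$. Let $a_j$ maximize $\gamma$ on $A_j$, and renumber the blocks so that $\gamma(a_1)\le\dots\le\gamma(a_r)$. For $v\in V$, let $f_1(v)$ be a vertex of $U$ nearest to $v$. Let $f_2(v)$ be nearest to $v$ among the vertices of $U$ outside the block of $f_1(v)$.

Fix $l<j$ and $b\in A_l$. We claim that for some $v$, the set $\{f_1(v),f_2(v)\}$ consists of $b$ and a vertex of $A_j$. Suppose not, and consider the effect on $d(v,S_j)$ of removing $b$.
\begin{itemize}
\item If $f_1(v)\in S_j-b$, the distance does not change.
\item If $f_1(v)\in A_j$, then $f_2(v)$ is a nearest vertex of $S_j$ and is not $b$. Again the distance does not change.
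\item If $f_1(v)=b$, then $f_2(v)\notin A_j$. Some nearest vertex of $U-b$ lies in $(A_l-b)+f_2(v)\subseteq S_j-b$. So the distance increases by exactly $d(v,U-b)-d(v,U)$.
\end{itemize}
It follows that $\Phi(S_j-b)\le\Phi(S_j)+\gamma(b)$. The saving from adding a vertex,
\[
\Phi(T)-\Phi(T+w)=\sum_v\rho_0(v)\max\{0,\,d(v,T)-d(v,w)\},
\]
can only decrease as $T$ grows. Since $S_j-b\subseteq U-a_j$, we obtain
\[
\Phi(S_j-b+a_j)\le\Phi(S_j-b)-\gamma(a_j)\le\Phi(S_j)+\gamma(b)-\gamma(a_j)\le\Phi(S_j).
\]
This contradicts the selection of $S_j$ and proves the claim.

A vertex $v$ serves in the claim for at most one $(b,j)$, because $b$ must be whichever of $f_1(v),f_2(v)$ lies in the earlier block. Thus $n\ge\sum_{l<j}|A_l|$.
\qed

\medskip
If the block sizes are distinct and lie in $[a,2a]$, then selection requires $n\ge\binom r2a\ge\frac14\sum_j|S_j|$. So for every $r\ge3$, Theorem~\ref{thm:select} is tight up to a factor $O(\log r)$. The obstruction also occurs in a familiar model.

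\begin{corollary}[Four ratios in a stochastic block model]
\label{cor:sbm}
Let $n$ be a multiple of $50$. There is a data distribution with a binary label, constant features, and edges that are independent given the label, for which no pair has $\OT_P(k)=\OPT(k)$ at all four ratios $k/n\in\{0.72,0.74,0.76,0.78\}$.
\end{corollary}
{\it Proof:}
Split $V$ into blocks $A_1,\dots,A_4$ of sizes $0.22n$, $0.24n$, $0.26n$ and $0.28n$. Give a vertex pair $e$ the weight $w_e=1/(|A_j|-1)$ if it lies inside $A_j$, and weight $0$ otherwise. Let $C$ be uniform on $\{\pm1\}$. Given $C$, include each edge $e$ independently with probability $\frac12+\eta C\sqrt{w_e}$, where $\eta>0$ is small.

Let $s_e=\pm1$ record the presence of $e$, and let $w(T)=\sum_{e\subseteq T}w_e$. For fixed $n$ and $\eta\to0$, the posterior mean of $C$ given $G[T]$ is $\mu=2\eta\sum_{e\subseteq T}\sqrt{w_e}\,s_e+O(\eta^3)$. Also $\E[s_es_f]=O(\eta^2)$ for $e\ne f$. Hence, in nats,
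\[
\I(T)=\tfrac12\E[\mu^2]+O(\eta^4)=2\eta^2w(T)+O(\eta^4).
\]
Every vertex has weighted degree $1$, so $w(T)\le|T|/2$, with equality exactly for unions of blocks. For small $\eta$, the set $V\setminus A_j$ is therefore the unique MI-optimal set for the budget $n-|A_j|$. By Lemma~\ref{lem:median}, a pair that is optimal at all four ratios selects these four sets. Theorem~\ref{thm:blocks} would then give $n\ge(3\cdot0.22+2\cdot0.24+0.26)n=1.4n$.
\qed

\subsection{Random targets}
A pair has about $n^2/2$ real parameters, which is too many for a direct counting argument. We show that for random targets, the membership of a suitable small set of vertices is governed by far fewer parameters.

\begin{theorem}[Random obstruction]
\label{thm:random}
Let $U\subseteq V$ have size $M$, let $s\ge1$, and let $\K$ be a set of integers $k$ with $k\ge M/4$ and $s\le k\le M-s$. There are sets $S_k\subseteq U$ with $|S_k|=k$, for $k\in\K$, such that every pair selects fewer than $\beta(n/s)\log^3n$ of them.
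\end{theorem}
{\it Proof:}
Put
\[
L=2\lceil10\log n\rceil,\qquad z=\lceil12(M/s)\log n\rceil,\qquad Q=2nL^2z/M=O\big((n/s)\log^3n\big).
\]
If $Q>M/2$, then $|\K|<2Q$ and there is nothing to prove. Assume $Q\le M/2$, and choose the $S_k$ independently and uniformly.

\medskip\noindent
{\bf Short lists.}
The probability that some $L/2$ vertices of $U$ are all avoided by some $L/2$ of the sets is at most $n^L(3/4)^{L^2/4}<1/4$. Assume that this does not happen. Then, in any linear order of $U$, fewer than $L$ vertices occur as the first element of some $S_k$. Indeed, given $L$ such vertices, the earliest $L/2$ would be avoided by $L/2$ sets whose first elements are the other $L/2$.

Suppose that a pair selects $S_k$ for all $k$ in a set $J\subseteq\K$ of size $y$. For each $v\in V$, order $U$ by the \emph{entries} $\rho_0(v)d(v,u)$, breaking ties arbitrarily. The \emph{list} of $v$ consists of the first elements of the sets $S_k$, in this order. Raise the entries of all unlisted vertices to a common value $\Lambda$ larger than every entry. This defines a new objective $\Psi$ on subsets of $U$, in which $v$ pays the entry of its first listed vertex in the set, or $\Lambda$ if there is none. We have $\Psi\ge\Phi$, with equality at every $S_k$. So for $k\in J$, the set $S_k$ is the unique minimizer of $\Psi$ among $k$-subsets of $U$.

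\medskip\noindent
{\bf Vertices that do not interact.}
At least $M/2$ vertices of $U$ lie in at most $2nL/M$ lists each. Choose among them greedily, each time discarding the chosen vertex and all that share a list with it. A choice discards at most $2nL^2/M$ vertices. Since $Q\le M/2$, we obtain a set $Z$ of $z$ vertices, no two of which share a list.

The lists meeting $Z$ have total length at most $Q$. Call $Z$ together with these ordered lists, without their entries, a \emph{pattern}. Since $z\le Q$, there are $n^{O(Q)}$ possible patterns.

Put $S_k^-=S_k\setminus Z$. No list meets $Z$ twice, so
\[
\Psi(S_k^-\cup Y)=\Psi(S_k^-)-\sum_{w\in Y}h_k(w)\qquad(Y\subseteq Z),
\]
where $h_k(w)=\Psi(S_k^-)-\Psi(S_k^-+w)$. Each $h_k(w)$ is a linear form in at most $Q+1$ common variables, namely $\Lambda$ and the entries of the lists in the pattern. Its coefficients depend only on $w$, the pattern and $S_k^-$. Unique optimality gives
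\begin{equation}
\label{eq:fit}
h_k(w)>h_k(w')\qquad\text{for all }k\in J,\ w\in Z\cap S_k,\ w'\in Z\setminus S_k.
\end{equation}

\noindent
{\bf Counting.}
Now fix a pattern and a set $J$ of size $y$ in advance. We bound the unconditional probability that \eqref{eq:fit} holds for some values of the variables.

Given $(S_k^-)_{k\in J}$, the sizes $|S_k\cap Z|$ are known. Under \eqref{eq:fit}, the sets $S_k\cap Z$ are then determined by the signs of at most $n^3$ linear forms $h_k(w)-h_k(w')$. By the standard count of faces of a hyperplane arrangement, $N$ linear forms in $D$ variables have at most $\sum_{i\le D}2^i\binom Ni\le(2N+1)^D$ sign vectors. So each tuple $(S_k^-)_{k\in J}$ has at most $n^{O(Q)}$ completions that can satisfy \eqref{eq:fit}. The probability is therefore at most
\[
n^{O(Q)}\prod_{k\in J}\ \sum_{b=0}^z\binom{M-z}{k-b}\Big/\binom Mk.
\]
Each summand is the probability that $S_k\cap Z$ equals a given $b$-subset of $Z$. This event requires at least $z/2$ given vertices to lie in $S_k$, or at least $z/2$ given vertices to lie outside it. As $s\le k\le M-s$, its probability is at most $(1-s/M)^{z/2}\le n^{-6}$. Each sum is thus at most $(n+1)n^{-6}\le n^{-4}$.

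A union bound over the patterns and the at most $n^y$ sets $J$ gives $n^{O(Q)-3y}$. This is less than $1/4$ when $y$ is a large enough constant multiple of $Q$. So with probability at least $1/2$, no pair selects $y$ of the sets.
\qed

\subsection{From obstructions to information loss}
The next lemma is a standard construction from secret sharing~\cite{ISN,FHKP}. We include the short proof.

\begin{lemma}
\label{lem:share}
Given nonempty sets $S_1,\dots,S_r\subseteq V$ and numbers $\theta_1,\dots,\theta_r\in(0,1]$, there is a data distribution with a uniform binary label for which
\[
\I(T)/H(C)=\max\{\theta_j:S_j\subseteq T\},
\]
where an empty maximum is $0$.
\end{lemma}
{\it Proof:}
Let $G$ be empty. Draw $\theta$ uniformly from $[0,1]$, independently of $C\in\{0,1\}$, and put $J=\{j:\theta_j\ge\theta\}$. Independently for each $j\in J$, give the vertices of $S_j$ uniform bits conditioned on their sum being $C$ modulo $2$. The feature $X_v$ records $J$ and the bits given to $v$.

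Given $J$, the features on $T$ determine $C$ if $T$ contains some $S_j$ with $j\in J$, and they are independent of $C$ otherwise. Since $J$ is independent of $C$, the ratio $\I(T)/H(C)$ is the probability of the first alternative. This is the stated maximum.
\qed

\medskip\noindent
{\it Proof of Theorem~\ref{thm:count}(b):}
For each power of two $s\ge1$, form two groups of budgets. The first consists of the $k<n/4$ with $s\le k<2s$. If it is nonempty, apply Theorem~\ref{thm:random} to it with any $U$ of size $4s$. The second consists of the $k\ge n/4$ with $s\le\min(k,n-k)<2s$. Apply Theorem~\ref{thm:random} to it with $U=V$.

Together with $S_n=V$, this defines a set $S_k$ of every size $k\in[n]$. Each group has at most $2s$ budgets, so the number of sets selected by any pair is at most
\[
1+2\sum_{s=1,2,4,\dots}\min\{2s,\ \beta(n/s)\log^3n\}=O(\sqrt n\log^{3/2}n).
\]
Apply Lemma~\ref{lem:share} with $\theta_k=\varepsilon^{n-k}$. Then $\OPT(k)=\varepsilon^{n-k}H(C)$, and a set of size at most $k$ that does not contain $S_k$ has information at most $\varepsilon\,\OPT(k)$. By Lemma~\ref{lem:median}, $\OT_P(k)\le\varepsilon\,\OPT(k)$ whenever $P$ does not select $S_k$.
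\qed

\medskip\noindent
{\it Proof of Theorem~\ref{thm:loss}(b) and (c):}
Suppose that $S_1,\dots,S_r$ have sizes $1\le k_1<\dots<k_r\le\kappa n$ and that no pair selects them all. Apply Lemma~\ref{lem:share} with $\theta_j=j/r$. If $P$ does not select $S_j$, then $\OT_P(k_j)\le(j-1)H(C)/r$, while $\OPT(k_j)=jH(C)/r$. Hence $\Loss_n(\kappa)\ge1/r$.

For (b), take $r=\lceil10/\kappa\rceil\le11/\kappa$ and $a=\lfloor\kappa n/(2r)\rfloor$. Since $\kappa^3n\ge343$, we have $\kappa n\ge2r^2$, so $a\ge r$ and $a\ge\kappa n/(4r)$. Choose disjoint blocks of sizes $a,a+1,\dots,a+r-1$. Their union $U$ has at most $2ar\le\kappa n$ vertices, and their complements in $U$ have distinct sizes. By Theorem~\ref{thm:blocks}, no pair selects all the complements, because
\[
\binom r2a\ \ge\ \frac{(r-1)\kappa n}8\ \ge\ \frac{9n}8.
\]

For (c), take $s=\lfloor\kappa n/4\rfloor$, a set $U$ of size $4s$, and the budgets $s\le k<2s$. Theorem~\ref{thm:random} gives $s$ sets and an integer $r=O(\kappa^{-1}\log^3n)$ such that no pair selects $r$ of them. The hypothesis on $\kappa$ ensures that $r\le s$, so we may use any $r$ of these sets.
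\qed

\section{Conclusion}
With unrestricted knowledge of the data distribution, one OT parameter pair can always reproduce the MI-optimal summaries at about $\sqrt n$ budgets, and in general at no more. At larger compression ratios, the loss of the best pair grows linearly with the ratio, up to logarithmic factors. Thus global parameters can in principle repair the failure found in~\cite{NMY} when the summaries are small. When they are large, no parameters can do so in general, even for a block model with four communities.

{\bf Looking ahead} -
We do not know whether the factor $\log(2r)$ in Theorem~\ref{thm:select} is necessary. Removing it would give $\Loss_n(\kappa)=\Theta(\kappa)$ for $\kappa\ge7n^{-1/3}$. It would also be useful to determine the size of the loss when the edges are independent given the label, and whether the regularizer of~\cite{GJ} changes the number of summaries that a pair can store.

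\end{document}
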